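\documentclass[a4paper,12pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{boxedminipage}
\usepackage[skip=8pt plus1pt, indent=10pt]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\qad}{q_{\mathrm{ad}}}
\newcommand{\Xad}{X_{\mathrm{ad}}}
\newcommand{\dx}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\numberwithin{equation}{section}

\title{Short stability proofs for dynamic access pricing\\ with an admission cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

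\begin{document}
\maketitle

\begin{abstract}
We consider the queueing model of King, Wirth, Hamedmoghadam, Cassandras and Shorten, in which a non-monotonic price and an admission cap regulate access to a shared resource, and we give short proofs of its two main stability theorems. For one user class, a single energy function shows that all trajectories converge to the desired equilibrium, provided that the cap lies between the two equilibrium queue lengths and service is saturated at the cap. This removes a hypothesis of the original theorem. For $n$ classes, local stability follows by taking real parts in one scalar equation, and attraction to the invariant set follows from one estimate of the upper limit of the queue length. Here we keep the original assumptions on the rates and on the position of the cap, and require service to saturate below the upper equilibrium. The original proof tacitly uses a stronger saturation condition, and an example shows that some such condition is needed.
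\end{abstract}

\section{Introduction}

A price that rises with congestion protects a shared resource, but it does so by removing the users who react to price. King, Wirth, Hamedmoghadam, Cassandras and Shorten \cite{KWHCS} proposed letting the price fall again under heavy load, so that these users are not displaced by a burst of price-insensitive demand. The design is useful only if the system recovers by itself after the burst. The two main results of \cite{KWHCS} guarantee this when admission to the service queue is capped at a suitable level. With one user class, trajectories converge to the low-congestion equilibrium \cite[Theorem~3.5]{KWHCS}. With several classes, this equilibrium is locally asymptotically stable and trajectories approach an invariant set containing it \cite[Theorem~4.9]{KWHCS}.

The only earlier proofs known to us are those of \cite{KWHCS}; the subsequent paper \cite{Chen} turns to controller synthesis. The single-class proof combines linearization, a divergence argument against periodic orbits, an invariant polygon and the Poincar\'e--Bendixson theorem. The multi-class proof obtains local stability from a criterion for the diagonal stability of acyclic matrices \cite{KB}. It then constructs a family of invariant boxes, shows that their attractors coincide, and brings trajectories into one of the boxes with a Lyapunov function of maximum type.

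Our goal is to prove both theorems by direct estimates, without using any result of \cite{KWHCS}. The ideas behind the estimates are classical. For one class we pass to Li\'enard coordinates and use the associated energy \cite{Lienard,LL}; see \cite{ALP} for transformations of this kind. The point is that the cap can only lower this energy. For $n$ classes, local stability rests on the fact that a sum of positive real functions is positive real \cite[Chapter~6]{Khalil}. Attraction is proved by bounding upper limits, in the spirit of \cite{HHG}. In that step we retain one idea from \cite{KWHCS}, the use of a weighted maximum of the demand queues.

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:single} and~\ref{sec:multi} treat one class and $n$ classes, and can be read independently. Section~\ref{sec:interp} interprets the arguments. The appendices deal with two points that \cite{KWHCS} leaves implicit: an equilibrium at the corner of the service rate, and the need for a saturation condition.

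\section{Dynamic Pricing System Model}
\label{sec:model}

Let $R_1,\dots,R_n\ge0$ be the demand queues, $S=\sum_iR_i$ their total, and $q\ge 0$ the service queue. For positive constants $\beta,q_m,\mu^*,q_c$, the price and the service rate are
\[
p(q)=\beta\max\{0,\min\{q,\,2q_m-q\}\},\qquad \mu(q)=\mu^*\min\{q/q_c,\,1\}.
\]
Class $i$ arrives at a constant rate $K_i>0$ and drops out at the per capita rate $\sigma_i(q):=f_i(p(q))$. Given an admission rate function $\alpha$ and an admittance bound $\qad>0$, the dynamics are
\begin{equation}
\label{eq:sys}
\dot R_i=K_i-(\sigma_i(q)+a)R_i,\qquad \dot q=aS-\mu(q),
\end{equation}
where
\[
a=\begin{cases}\mu^*/S & \text{if } q\ge\qad \text{ and } \alpha(q)S>\mu^*,\\ \alpha(q)&\text{otherwise.}\end{cases}
\]
In the first case we call the cap \emph{active}. Note that always $a\le\alpha(q)$. Setting $a=\alpha(q)$ everywhere gives the \emph{uncapped system}, whose flow we denote by $\varphi_t$. We abbreviate
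\[
\vartheta_i=\sigma_i+\alpha,\qquad r_i=\frac{K_i}{\vartheta_i},\qquad \eta=\frac{\mu}{\alpha},\qquad g=\sum_{i=1}^n r_i-\eta .
\]
Each zero $q^*$ of $g$ gives a fixed point $(r_1(q^*),\dots,r_n(q^*),q^*)$ of the uncapped system.

\begin{assumption}
\label{ass:basic}
\begin{enumerate}[(i)]
\item The functions $f_i,\alpha:\R_+\to\R_+$ are continuously differentiable, $\alpha$ is nonincreasing, each $f_i$ is nondecreasing, and at least one $f_i$ has positive derivative.
\item There are zeros $q^s,q^u$ of $g$ with $0<q^s<q_m<q^u<2q_m$ and $\alpha(q^u)>0$, such that $g>0$ on $[0,q^s)$ and $g<0$ on $(q^s,q^u)$.
\end{enumerate}
\end{assumption}

This holds in both theorems of \cite{KWHCS}. There $g$ has exactly these two zeros and $g'(q^u)>0$, which together with $g(0)>0$ gives the signs in (ii). An unresponsive class, $f_i=0$, is allowed when $n\geq 2$. We write $x^s=(R^s,q^s)$ for the fixed point belonging to $q^s$.

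As in \cite{KWHCS}, initial states lie in $\Xad=\R_+^n\times[0,\qad]$, and solutions are locally absolutely continuous functions $[0,\infty)\to\R^{n+1}_+$ satisfying \eqref{eq:sys} almost everywhere.\footnote{Such solutions exist. A Filippov solution \cite{Filippov} stays in the orthant and cannot blow up, as $\dot R_i\le K_i$. Almost everywhere on $\{t: q(t)=\qad\}$ it has $\dot q=0$, so $aS\le\mu^*$, and this selects the value of $a$ prescribed above.} Our estimates apply to every solution, so uniqueness is not needed. Time derivatives are understood almost everywhere. Since $\dot q\le\mu^*-\mu(q)$ for $q\ge\qad$, every solution satisfies
\begin{equation}
\label{eq:qbound}
q(t)\le\max\{\qad,q_c\},\qquad t\ge0 .
\end{equation}

\section{A single price-responsive class}
\label{sec:single}

Let $n=1$ and drop the class index, so that $R^s=r(q^s)=\eta(q^s)$.

\noindent\begin{boxedminipage}{\textwidth}
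\begin{theorem}[Main result, one class]
\label{thm:single}
Let $n=1$, let Assumption~\ref{ass:basic} hold, and suppose that $q^s<\qad<q^u$ and $q_c\le\qad$. Then $x^s$ is an asymptotically stable fixed point of \eqref{eq:sys}, and every solution starting in $\Xad$ converges to $x^s$.
\end{theorem}
\end{boxedminipage}

\begin{proof}
By \eqref{eq:qbound}, solutions stay in $\Xad$. Put $h=\vartheta g=K-\vartheta\eta$ and
\[
y=R-R^s+\int_{q^s}^q\frac{\vartheta}{\alpha},\qquad
G(q)=\eta(q)-R^s+\int_{q^s}^q\frac{\vartheta}{\alpha},\qquad
V=\frac{y^2}{2}-\int_{q^s}^q\frac{h}{\alpha}.
\]
On $[0,\qad]$, both $G$ and $-h$ have the sign of $q-q^s$. Hence $hG<0$ for $q\ne q^s$, and $V>0$ on $\Xad\setminus\{x^s\}$, while $V(x^s)=0$. The sublevel sets of $V$ in $\Xad$ are compact. We claim that
\begin{equation}
\label{eq:Vdot}
\dot V\le h(q)G(q).
\end{equation}
Note that $y-G=R-\eta$. If the cap is inactive, then
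\[
\dot q=\alpha(y-G),\qquad \dot y=K-\vartheta R+\vartheta(R-\eta)=h,
\]
so $\dot V=yh-h(y-G)=hG$. If the cap is active, then $q=\qad$, $\mu^*=\alpha\eta$ and $R>\eta$. Thus
\[
\dot q=0,\qquad y>G>0,\qquad \dot y=K-\sigma R-\alpha\eta\le h<0,
\]
so $\dot V=y\dot y\le hG$. This proves \eqref{eq:Vdot}.

It follows that $x^s$ is stable and that every solution is bounded. Moreover, $t\mapsto h(q(t))G(q(t))$ is integrable by \eqref{eq:Vdot}, and uniformly continuous because $\dot q$ is bounded. Such a function tends to $0$ (Barbalat's lemma, \cite[Lemma~8.2]{Khalil}), so $q(t)\to q^s$. The cap is therefore inactive for large $t$, and the linear equation $\dot R=K-\vartheta(q(t))R$ gives $R(t)\to K/\vartheta(q^s)=R^s$.
\end{proof}

\begin{remark}
Theorem~3.5 of \cite{KWHCS} assumes that $\alpha$ is strictly decreasing where it is positive, and that
\[
\mu(q^s)=\mu^*,\qquad \eta(q^u)>R^\dagger:=\max_{[0,q_m]}r,\qquad \eta^{-1}(R^\dagger)<\qad<q^u .
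\]
As $R^\dagger\ge R^s=\eta(q^s)$, these conditions imply $q_c\le q^s<\qad<q^u$. So Theorem~\ref{thm:single} contains that result, and shows that the conditions involving $R^\dagger$ can be replaced by $q^s<\qad<q^u$. The upper bound is sharp, since for $\qad\ge q^u$ the set $\Xad$ contains a second fixed point.
\end{remark}

\section{Multiple user classes}
\label{sec:multi}

We now allow any $n\ge1$, and begin with the behavior near $x^s$.

\subsection{Local stability}

\begin{proposition}
\label{prop:local}
If Assumption~\ref{ass:basic} holds and $\qad>q^s$, then $x^s$ is a locally asymptotically stable fixed point of \eqref{eq:sys}.
\end{proposition}

\begin{proof}
The cap is inactive near $x^s$. Let $q^s\ne q_c$, so that the vector field is $C^1$ there; the corner case $q^s=q_c$ is in Appendix~\ref{app:corner}. By Lyapunov's indirect method \cite[Theorem~4.7]{Khalil}, it suffices to exclude eigenvalues of the Jacobian with $\re\lambda\ge0$. With all functions evaluated at $q^s$, an eigenvector $(v,w)$ for such a $\lambda$ would satisfy
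\[
(\lambda+\vartheta_i)v_i=-(\sigma_i'+\alpha')R_i^sw,\qquad
(\lambda+\mu')w=\sum_i(\alpha v_i+\alpha'R_i^sw).
\]
The first equation forces $w\neq0$. Eliminating $v$ and writing $\zeta_i=\alpha/(\lambda+\vartheta_i)$, we get
\begin{equation}
\label{eq:char}
\lambda+\mu'+\sum_iR_i^s\bigl[\sigma_i'\,\zeta_i-\alpha'\,(1-\zeta_i)\bigr]=0 .
\end{equation}
Since $\vartheta_i\ge\alpha>0$, we have $0<\re\zeta_i\le1$. Also $\mu'\ge0\ge\alpha'$. As $q^s<q_m$, all $\sigma_i'$ are nonnegative and one is positive. So the left side of \eqref{eq:char} has positive real part, a contradiction.
\end{proof}

\subsection{Attraction}

The global statement uses one more hypothesis from \cite{KWHCS}.

\begin{assumption}
\label{ass:min}
There is $q^\dagger\in[q_m,q^u)$ such that $\vartheta_i(\hat q)=\min_{[0,\hat q]}\vartheta_i$ for all $\hat q\in[q^\dagger,q^u]$ and all $i$.
\end{assumption}

Define
\[
B=\prod_{i=1}^n\,[0,r_i(q^\dagger)]\times[0,q^\dagger],\qquad C=\bigcap_{t\ge0}\varphi_t(B).
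\]
For the least admissible $q^\dagger$, this is the set $C(q^\dagger)$ of \cite{KWHCS}. We use the following observation twice.

\begin{lemma}
\label{lem:descent}
Let $z:[T,\infty)\to\R$ be locally absolutely continuous, $c\in\R$ and $\varepsilon>0$. If $\dot z\le-\varepsilon$ almost everywhere on $\{z>c\}$, then $z(t)\le c$ for all large $t$.
\end{lemma}

\begin{proof}
The function $\max\{z-c,0\}$ is nonincreasing, and it falls at rate at least $\varepsilon$ while it is positive.
\end{proof}

\noindent\begin{boxedminipage}{\textwidth}
\begin{theorem}[Main result, $n$ classes]
\label{thm:multi}
Let Assumptions~\ref{ass:basic} and~\ref{ass:min} hold, and suppose that $q^\dagger<\qad<q^u$ and $q_c<q^u$. Then $x^s$ is a locally asymptotically stable fixed point of \eqref{eq:sys}, and every solution $x(\cdot)$ starting in $\Xad$ satisfies
\[
\lim_{t\to\infty}\dist(x(t),C)=0 .
\]
\end{theorem}
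\end{boxedminipage}

\begin{proof}
Local stability is Proposition~\ref{prop:local}. Fix a solution and let
\[
u=\max\Bigl\{q^\dagger,\ \limsup_{t\to\infty}q(t)\Bigr\}.
\]
By \eqref{eq:qbound} we have $q^s<u<q^u$, so $g(u)<0$. Hence we can choose $b_i>r_i(u)$, as close to $r_i(u)$ as we wish, with $\sum_kb_k<\eta(u)$. By continuity there are $0<u_-<u<u_+<q^u$ with
\begin{equation}
\label{eq:slack}
K_i<\vartheta_i(u_+)\,b_i\quad(1\le i\le n),\qquad \alpha(u_-)\sum_kb_k<\mu(u_-).
\end{equation}
Discarding an initial time interval, we may assume that $q(t)\le u_+$.

(i) \emph{Eventually $R_i\le b_i$ for all $i$.} Let $W=\max_iR_i/b_i$. Suppose that $W>1$, and let $i$ attain the maximum. Then
\begin{equation}
\label{eq:outflow}
(\sigma_i(q)+a)R_i\ge\vartheta_i(u_+)\,b_i .
\end{equation}
If the cap is inactive, this follows from Assumption~\ref{ass:min} and $R_i>b_i$. If it is active, then $q_m\le q\le u_+$, so $\sigma_i(q)R_i\ge\sigma_i(u_+)b_i$. Moreover, the maximality of $i$ and \eqref{eq:slack} give
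\[
aR_i=\mu^*\frac{R_i}{S}\ge\mu^*\frac{b_i}{\sum_kb_k}\ge\alpha(u_-)\,b_i\ge\alpha(u_+)\,b_i ,
\]
and \eqref{eq:outflow} follows by addition. Almost everywhere, $\dot W=\dot R_i/b_i$ for each maximizing $i$, because $W-R_i/b_i$ is then at its minimum $0$. So on $\{W>1\}$ we have $\dot W\le\max_k\,(K_k/b_k-\vartheta_k(u_+))<0$, and Lemma~\ref{lem:descent} applies.

(ii) \emph{Eventually $q\le u_-$.} Once (i) holds, $q>u_-$ implies $\dot q\le\alpha(u_-)\sum_kb_k-\mu(u_-)<0$, and Lemma~\ref{lem:descent} applies again.

By (ii), $\limsup q(t)<u$, which forces $u=q^\dagger$. Thus $q(t)<\qad$ for large $t$, and from then on $x(\cdot)$ is a bounded solution of the uncapped system. It approaches its $\omega$-limit set $\Omega$, which satisfies $\varphi_t(\Omega)=\Omega$ \cite[Lemma~4.1]{Khalil}. Letting $b_i\downarrow r_i(q^\dagger)$ in (i) shows that $\Omega\subset B$. Hence $\Omega=\varphi_t(\Omega)\subset\varphi_t(B)$ for all $t\ge0$, that is, $\Omega\subset C$.
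\end{proof}

\begin{remark}
\label{rem:qc}
The printed statement of \cite[Theorem~4.9]{KWHCS} has no condition on $q_c$. Its proof, however, takes trajectories to remain in $\Xad$, which requires $\mu(\qad)=\mu^*$, that is, $q_c\le\qad$. Our condition $q_c<q^u$ is weaker. With no condition on $q_c$ the statement is false, as Appendix~\ref{app:example} shows.
\end{remark}

\section{Interpretation of the proofs}
\label{sec:interp}

With one class, the uncapped dynamics read $\dot q=\alpha(q)(y-G(q))$, $\dot y=h(q)$. This is a damped oscillator of Li\'enard type, in a potential well with its bottom at $q^s$ and its rim at $q^u$. The cap acts as an inelastic wall. Wherever the wall stands between the bottom and the rim, it removes energy. One inequality therefore gives both stability and convergence, and no phase-plane geometry is needed.

With $n$ classes, the inequality $g(u)<0$ says that the largest backlog which can build up while $q\le u$ is too small to sustain the queue at $u$. So no level $u\in[q^\dagger,q^u)$ can be the upper limit of $q$. Applying this at the upper limit itself replaces the family of invariant boxes and the comparison of their attractors. Not even the invariance of $B$ is used.

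\section{Conclusions}

We have reproved both main theorems of \cite{KWHCS} by elementary estimates, with the saturation condition made explicit and with a larger range of admissible caps for one class. For $n\ge2$ the conclusion is, as in \cite{KWHCS}, attraction to the set $C$. We do not claim that $C$ reduces to the point $x^s$, and it would be useful to have conditions under which it does.

\appendix

\section{The corner case in Proposition~\ref{prop:local}}
\label{app:corner}

If $q^s=q_c$, the linearization used here and in \cite{KWHCS} does not exist. In its place we construct a common quadratic Lyapunov function for all slopes of $\mu$; see \cite{KN} for the general theory of such functions.

Let $\xi=(v,w)=x-x^s$, and write $\mu(q)-\mu(q^s)=\kappa w$, where $\kappa=\kappa(q)\in[0,L]$ and $L=\mu^*/q_c$. Put $A_i=-\alpha'R_i^s\ge0$ and $D_i=\sigma_i'R_i^s\ge0$, with functions evaluated at $q^s$. Up to terms of order $o(|\xi|)$, the dynamics are
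\begin{equation}
\label{eq:semilin}
\dot v_i=-\vartheta_iv_i+(A_i-D_i)w,\qquad \dot w=\sum_i(\alpha v_i-A_iw)-\kappa w .
\end{equation}
Let $J$ be the matrix of \eqref{eq:semilin} for $\kappa=0$. It is Hurwitz, by \eqref{eq:char} with $0$ in place of $\mu'$. Let $P$ be the positive definite solution of $J^\top P+PJ=-I$, and set $V_1=\xi^\top P\xi$ and $M=2L\|P\|^2$. Along \eqref{eq:semilin},
\[
\dot V_1\le-|\xi|^2+2\kappa\|P\||w||\xi|\le-\tfrac12|\xi|^2+M\kappa w^2 .
\]
Next put $\varepsilon=1/(nM)$, $z_i=\alpha v_i/(A_i+D_i+\varepsilon)$ and $V_0=\frac12\bigl(w^2+\sum_iz_iv_i\bigr)$. Since $\vartheta_iv_iz_i\ge\alpha v_iz_i\ge(A_i+\varepsilon)z_i^2$,
\[
\dot V_0\le\sum_i\bigl[-A_i(w-z_i)^2+\varepsilon z_i(w-z_i)\bigr]-\kappa w^2\le\Bigl(\frac{n\varepsilon}{4}-\kappa\Bigr)w^2 .
\]
So the positive definite quadratic form $V_1+MV_0$ has derivative at most $-\frac14|\xi|^2$ along \eqref{eq:semilin}. The omitted terms contribute $o(|\xi|^2)$, and $x^s$ is locally asymptotically stable.

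\section{An example for Remark~\ref{rem:qc}}
\label{app:example}

Take $n=1$, $f(p)=p$, $\beta=q_m=1$, $K=3$ and $\mu^*=q_c=2$. Let $\alpha(q)=(3-q)/5$ on $[0,2]$, continued as a positive, strictly decreasing $C^1$ function. Then $5\alpha\vartheta g=(3-q)^2-5qp(q)$ on $[0,2]$, and $g>0$ beyond. So $g$ has exactly two zeros, both simple:
\[
q^s=\frac{3}{1+\sqrt5}\approx0.93,\qquad q^u=\frac{8+\sqrt{10}}{6}\approx1.86 .
\]
Further, $\vartheta=(3+4q)/5$ on $[0,1]$ and $\vartheta=(13-6q)/5$ on $[1,2]$, so Assumption~\ref{ass:min} holds with $q^\dagger=5/3$. All hypotheses of Theorem~\ref{thm:multi} other than $q_c<q^u$ are met for $\qad\in(5/3,q^u)$.

Start at $(R,q)=(20,\qad)$. As long as $R>10$ and $\qad\le q<2$, the cap is active, and
\[
\dot q=2-q,\qquad \dot R=1-(2-q)R .
\]
Hence $0<2-q(t)\le e^{-t}/3$ and $R(t)\ge20e^{-1/3}>10$. The cap therefore stays active, and $q(t)\to2>q^\dagger$. This solution does not approach $C$.

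\end{document}
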